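# A SHORT PROOF OF CONSISTENCY FOR TV-PENALIZED SALIENCY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LEG-TV is a linear program that estimates the saliency map of a black box model, and its main guarantee is a finite-sample error bound. We give a self-contained proof of this bound in four displayed steps. One elementary inequality for the hyperbolic cosine replaces the bounded differences argument of the original proof. It also covers the Gaussian perturbations used in practice, to which that argument does not apply. The theorem as originally printed is false, in three separate ways, so we prove a corrected statement and justify each correction with a counterexample. For class probabilities under the recommended perturbation schemes, we keep the original tuning parameter and constants. The only correction there is to remove a square that the original proof does not produce either.

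## 1 INTRODUCTION

Saliency methods explain a prediction by scoring the pixels of the input. Model-agnostic methods such as LIME (Ribeiro et al., 2016) compute these scores from random perturbations, which raises the question of how many model evaluations are needed.

Luo et al. (2021) address this question by defining an estimand, the linearly estimated gradient (LEG), and bounding the error of a total variation estimator for it.[^1] Their argument follows the high confidence set approach of Fan (2014), which descends from the Dantzig selector (Candès & Tao, 2007) and its restricted eigenvalue analysis (Bickel et al., 2009). Hütter & Rigollet (2016) study total variation denoising through the same pseudo-inverse that appears in LEG-TV. We know of no other proof of the LEG-TV bound.

This note makes three contributions:

- We give a shorter proof that uses only the inequalities of Jensen, Markov, Hölder and AM–GM, together with basic linear algebra. It needs no McDiarmid inequality, no Hoeffding lemma, no closed form for LEG and no separate computation for the mean shift.
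- The same proof treats bounded and Gaussian perturbations at once. It lowers the failure probability from $\epsilon$ to $\epsilon^2$, and it permits a much smaller tuning parameter for Gaussian perturbations.
- We show that the literal original statement cannot be proved. Its left side should not be squared, the mean shift can affect the error, and the tuning parameter must reflect the tails of the perturbation.

The deterministic half of our proof is a compressed form of the classical Dantzig selector argument in the works above. The probabilistic half is a variant of standard symmetrization (see Wainwright, 2019, Chapter 2). We claim neither idea as new.

Sections 2 and 3 recall the estimand and the estimator. Section 4 states the results, and Section 5 describes the counterexamples. All proofs are in the Appendix.

[^1]: Statement numbers and corrections refer to the manuscript version of that paper. We have not checked them against the proceedings version.

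### 1.1 NOTATION

We identify $p_1\times p_2$ images with vectors in $\mathbb R^p$, where $p=p_1p_2\ge2$, so the Frobenius norm is $\|\cdot\|_2$. The vector of ones is $1_p$. The differencing matrix $D$ has one row for each edge $e=(j,k)$ of the pixel grid, with $(Dg)_e=g_j-g_k$. Its smallest positive singular value is $C_d$.

The pseudo-inverse $D^+$ has columns $a_e$, and $\|D^+\|_1=\max_e\|a_e\|_1$. The kernel of $D$ consists of the constant images. Hence $D^{+T}1_p=0$, and

$$u=D^+Du,\qquad C_d\|u\|_2\le\|Du\|_2\qquad\text{for all }u\perp1_p. \tag{1}$$

## 2 LINEARLY ESTIMATED GRADIENT

Fix a measurable model $f$ with values in $[-1,1]$ and an input $x_0$. Let $Z$ be a centered perturbation with covariance $\Sigma$, and put $Y=f(x_0+Z)-f(x_0)$.

**Definition 1** (LEG). *The estimand $\gamma^*$ minimizes $\mathbb E(Y-g^TZ)^2$ over $g\in\mathbb R^p$.*[^2]

We use only the first-order condition $\Sigma\gamma^*=\mathbb E[YZ]$. Throughout, $S$ is the support of $D\gamma^*$ and $s=|S|$.

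[^2]: The original Definition 1 has $-Z$ in place of $Z$. We use the sign that agrees with the original closed form and estimator.

## 3 ESTIMATION OF LEG

Put $X=YD^{+T}Z$, so that $X_e=Ya_e^TZ$. From $n$ model evaluations we obtain $n$ independent copies of $X$, whose average we call $\bar X$.

**Definition 2** (LEG-TV). *Given $L\ge0$, an estimate $\tilde\gamma$ is any solution of*

$$\min_g\|Dg\|_1\quad\text{s.t.}\quad\|\bar X-D^{+T}\Sigma g\|_\infty\le L. \tag{2}$$

This is the original program, unchanged.

## 4 THEORETICAL ANALYSIS

### 4.1 CONSISTENCY

We begin with the restricted eigenvalue condition.

**Assumption 1.** *There is a $\kappa>0$ such that $u^T\Sigma u\ge\kappa\|Du\|_2^2$ whenever $u\perp1_p$ and $\|(Du)_{S^C}\|_1\le\|(Du)_S\|_1$.*

The original Assumption 1 implies this one with the same $\kappa$: substitute $\Delta=Du$ there and use equation 1. The next condition sets the scale of the noise.

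**Assumption 2.** *The number $v>0$ satisfies $\mathbb E\cosh(tX_e)\le e^{vt^2/8}$ for every edge $e$ and every real $t$.*

Such a $v$ exists for every bounded or Gaussian perturbation, as Section 4.2 shows. The original proof assumes boundedness, although the original statement omits it.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $0<\epsilon<1$ and $L=\sqrt{2v\log(p/\epsilon)/n}$. With probability at least $1-\epsilon^2$, every LEG-TV estimate satisfies*

$$\|\gamma^*-\tilde\gamma-m1_p\|_2\le\frac{4\sqrt{2v}}{\kappa C_d}\sqrt{\frac{s\log(p/\epsilon)}{n}}+\frac{|m|\,\delta}{\kappa C_d},$$

*where $m$ is the average entry of $\gamma^*-\tilde\gamma$ and $\delta=\|D^{+T}\Sigma1_p\|_2$. The last term vanishes if $1_p$ is an eigenvector of $\Sigma$.*

The proof shows that $\gamma^*$ is feasible and then tests the constraint against the centered error. It is given in Appendix A.1 and uses no other result of this note.

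For comparison, the original theorem takes $L=\sqrt{2\|D^+\|_1\log(p/\epsilon)/n}$ and asserts, with probability $1-\epsilon$, that

$$\|\gamma^*-\tilde\gamma-m1_p\|_2^2\le B,\qquad B:=\frac{4\sqrt{2\|D^+\|_1}}{\kappa C_d}\sqrt{\frac{s\log(p/\epsilon)}{n}}=\frac{4L\sqrt s}{\kappa C_d}. \tag{3}$$

When $\delta=0$ and $v=\|D^+\|_1$ is admissible, Theorem 1 has two consequences:

1. The error norm is at most $B$. This is the bound at which the original argument aims, with identical $L$ and constants.
2. Equation 3 holds as printed once $n$ is large enough that $B\le1$, since then $B^2\le B$.

### 4.2 PERTURBATION SCHEMES

Luo et al. use Gaussian noise with one of two covariances:

$$\Sigma_{\rm ind}=\sigma^2I,\qquad\Sigma_{\rm cor}=\sigma^2\left(D^TD+p^{-1}1_p1_p^T\right).$$

Both have $\delta=0$. Let $b$ be a bound on $|Y|$. We may always take $b=2$, and $b=1$ when $f$ is a class probability.

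**Lemma 1.** *Assumption 2 holds for every $v\ge v_0$ in each of the following cases.*

1. *$\|Z\|_\infty\le1$, with $v_0=4b^2\|D^+\|_1^2$.*
2. *$Z$ is Gaussian, with $v_0=4b^2\max_ea_e^T\Sigma a_e$. For $\Sigma_{\rm cor}$, this is at most $4b^2\sigma^2$.*
3. *$Z$ is Gaussian with covariance $\Sigma_{\rm ind}$ or $\Sigma_{\rm cor}$, and $\max(p_1,p_2)\ge4$, with $v_0=2b^2\sigma^2\|D^+\|_1$.*

By part 3, the original choice $v=\|D^+\|_1$ is admissible whenever $b^2\sigma^2\le1/2$. This includes the default $\sigma^2=0.1$ for every $f$, and the whole recommended range $0.05\le\sigma^2\le0.3$ for class probabilities. Part 2 gives more: for the correlated scheme, $\|D^+\|_1$ can be replaced by the dimension-free constant $4b^2\sigma^2$ in both $L$ and $B$.

## 5 EXAMPLES

The next result justifies each departure from the printed theorem.

**Proposition 1.** *Use the original $L$. In each of the following settings there is an instance satisfying the original Assumption 1 for which, with probability greater than $\epsilon$, the indicated bound fails for every $m\in\mathbb R$.*

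1. *(The square.) Equation 3 fails for Gaussian noise with covariance $\Sigma_{\rm cor}$ and $\sigma^2=0.1$.*
2. *(The mean shift.) Equation 3 fails, with or without the square, for Gaussian noise with $\delta\ne0$ and all large $n$, even though $v=\|D^+\|_1$ is admissible.*
3. *(The tails.) Equation 3 fails, with or without the square, for a continuous perturbation with $\|Z\|_\infty\le1$ and $\delta=0$.*

The first example also shows that Theorem 1 can be attained up to a constant factor. In the second, LEG-TV is inconsistent. The third reflects a slip in the original Lemma 2, where the bound on the summands enters McDiarmid's inequality without being squared.

## 6 DISCUSSION

The LEG-TV guarantee follows from one exponential moment bound and one chain of norm inequalities. The hyperbolic cosine is convenient because it increases with the absolute value of its argument. The model output can therefore be replaced by its bound, however it depends on the perturbation. Centering the error at the outset removes the final step of the original proof and exposes the term involving $\delta$. For practice, the recommended schemes are sound, and new schemes should keep the constant image as an eigenvector of their covariance.

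## REFERENCES

P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37(4):1705–1732, 2009.

E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 35(6):2313–2351, 2007.

J. Fan. Features of Big Data and sparsest solution in high confidence set. In *Past, Present, and Future of Statistical Science*, Chapter 43, 2014.

J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. *COLT*, 2016. arXiv:1603.09388.

S. Luo, E. Barut and F. Jin. Statistically consistent saliency estimation. *ICCV*, pp. 745–753, 2021.

M. T. Ribeiro, S. Singh and C. Guestrin. "Why should I trust you?": Explaining the predictions of any classifier. *KDD*, 2016.

M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

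## A APPENDIX

### A.1 PROOF OF THEOREM 1

*Proof.* By Jensen's inequality, AM–GM and Assumption 2,

$$\mathbb Ee^{t(X_e-\mathbb EX_e)}\le\mathbb Ee^{tX_e}\,\mathbb Ee^{-tX_e}\le(\mathbb E\cosh tX_e)^2\le e^{vt^2/4}.$$

Apply Markov's inequality to $e^{tn(\bar X_e-\mathbb EX_e)}$ with $t=\pm2L/v$. There are at most $p^2$ choices of edge and sign, so

$$\mathbb P\left(\|\bar X-\mathbb EX\|_\infty>L\right)\le p^2e^{-nL^2/v}=\epsilon^2. \tag{4}$$

Outside this event $\gamma^*$ is feasible in equation 2, because $\mathbb EX=D^{+T}\Sigma\gamma^*$. Put $u=\gamma^*-\tilde\gamma-m1_p$ and $\Delta=Du$, so that $u\perp1_p$. Minimality of $\tilde\gamma$ gives

$$\|\Delta_{S^C}\|_1=\|(D\tilde\gamma)_{S^C}\|_1\le\|D\gamma^*\|_1-\|(D\tilde\gamma)_S\|_1\le\|\Delta_S\|_1.$$

Thus Assumption 1 applies to $u$, and $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$. Since $u=D^+\Delta$ and both $\gamma^*$ and $\tilde\gamma$ are feasible,

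$$\kappa\|\Delta\|_2^2\le u^T\Sigma u=\Delta^TD^{+T}\Sigma(\gamma^*-\tilde\gamma-m1_p)\le2L\|\Delta\|_1+|m|\delta\|\Delta\|_2\le\left(4L\sqrt s+|m|\delta\right)\|\Delta\|_2.$$

The theorem follows from $C_d\|u\|_2\le\|\Delta\|_2$. $\square$

### A.2 PROOF OF LEMMA 1

*Proof.* Pointwise, $\cosh(tX_e)\le\cosh(tb\,a_e^TZ)$.

For part 1, use $|a_e^TZ|\le\|D^+\|_1$ and $\cosh x\le e^{x^2/2}$.

For part 2, $\mathbb E\cosh(tb\,a_e^TZ)=\exp(t^2b^2a_e^T\Sigma a_e/2)$. Moreover $a_e\perp1_p$, and $Da_e$ is a column of the orthogonal projection $DD^+$. Therefore $a_e^T\Sigma_{\rm cor}a_e=\sigma^2\|Da_e\|_2^2\le\sigma^2$.

Part 3 follows from part 2 once we show that $\|D^+\|_1\ge2$ and $\|a_e\|_2^2\le\|a_e\|_1/2$.

For the first claim, suppose $p_1\ge4$ and let $\psi$ be the indicator of the first two rows of the image. Then $\|D\psi\|_1=p_2$, while

$$\|D^+D\psi\|_1=\|\psi-(2/p_1)1_p\|_1=4p_2(1-2/p_1)\ge2p_2.$$

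For the second claim, write $e=(j,k)$ and $a=a_e$. Since $D^TDD^+=D^T$, the vector $D^TDa$ equals $1$ at $j$, $-1$ at $k$ and $0$ elsewhere. At every pixel other than $j$, the value of $a$ is thus at most the average over its neighbors. The grid is connected, so $a$ attains its maximum at $j$. Likewise it attains its minimum at $k$.

Now $a(j)-a(k)=(DD^+)_{ee}\le1$, so all entries of $a$ lie within $1/2$ of some number $c$. As $a\perp1_p$, we get $\|a\|_2^2=a^T(a-c1_p)\le\|a\|_1/2$. $\square$

### A.3 PROOF OF PROPOSITION 1

*Proof.* In every example, $x_0=0$ and $f(x)=\operatorname{sgn}(w^Tx)$ with $\operatorname{sgn}0=0$, so $b=1$. Each $\Sigma$ is positive definite, so the original Assumption 1 holds. For Gaussian $Z$, conditioning on $w^TZ$ gives

$$\gamma^*=\sqrt{2/\pi}\;w\big/\sqrt{w^T\Sigma w}. \tag{5}$$

Note also that if $0$ is feasible, then every LEG-TV estimate is constant.

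**Part 1.** Take the $N\times N$ grid with $N$ large, $\Sigma=\Sigma_{\rm cor}$, $\sigma^2=0.1$ and $\epsilon=1/2$. Then $\kappa=\sigma^2$ and $C_d=2\sin(\pi/(2N))$. Let

$$w(i,j)=\frac{\sqrt2}{N}\cos\frac{\pi(i-1/2)}{N}.$$

This is a unit vector orthogonal to $1_p$, with $D^TDw=C_d^2w$ and $\|Dw\|_\infty\le\sqrt2C_d/N$. Equation 5 gives $\|\gamma^*\|_2=\sqrt{2/\pi}/(\sigma C_d)$, which has order $N$, and

$$\|\mathbb EX\|_\infty=\sigma^2\|D\gamma^*\|_\infty\le\frac{2\sigma}{\sqrt\pi N}<\frac1{2N}.$$

Choose $n=\lfloor2\|D^+\|_1N^2\log(2N^2)\rfloor$, so that $1/N\le L\le2/N$. By Lemma 1(3), $v=\|D^+\|_1/4$ is admissible. Equation 4 then gives $\|\bar X-\mathbb EX\|_\infty\le L/2$ with probability at least $3/4$.

On that event $0$ is feasible. For every $m$, the squared error is then at least $\|\gamma^*\|_2^2$, which has order $N^2$. However, $s\le2N^2$ gives $B=O(N)$.

**Part 2.** Take any positive definite $\Sigma$ for which $1_p$ is not an eigenvector, scaled so that $4\max_ea_e^T\Sigma a_e\le\|D^+\|_1$. Let $Z$ be Gaussian, $w=\Sigma^{-1}1_p$ and $\epsilon=1/2$.

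By equation 5, $\gamma^*$ is not constant, yet $D^{+T}\Sigma\gamma^*=0$. Hence $0$ is feasible whenever $\gamma^*$ is. By Lemma 1(2) and equation 4, this has probability at least $3/4$ for every $n$. The error is then at least the fixed positive distance from $\gamma^*$ to the constant images, whereas $B\to0$.

**Part 3.** Take the $N\times1$ grid with $N$ large and even. Here $DD^+=I$ and $C_d=2\sin(\pi/(2N))$. The columns of $D^+$ are centered unit steps, so $\|D^+\|_1=N/2$.

Let $w$ equal $1$ on the first half of the pixels and $-1$ on the second, and put $r=D^{+T}w$. Then $|r_k|=\min(k,N-k)$, so $\|r\|_1=N^2/4$ and $\|r\|_2^2$ has order $N^3$. Set $q=N^{-3}$ and

$$Z=\tfrac14\left(D^TU+U_01_p+\eta w\right).$$

Here $U_0$ and the entries of $U$ are uniform on $[-1,1]$. The variable $\eta$ equals $\pm1$ with probability $q/2$ each, and $0$ otherwise. All these variables are independent. Then $Z$ is centered, has a density and satisfies $\|Z\|_\infty\le1$. Its covariance is

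$$\Sigma=\tfrac1{48}\left(D^TD+1_p1_p^T\right)+\tfrac q{16}ww^T,$$

so $\delta=0$ and $\kappa\ge1/48$. Take $n=1$ and $\epsilon=q/2$. Then $L=O(\sqrt{N\log N})$ and $B=O(N^2\sqrt{\log N})$.

Put $\theta=D^+r$. We have $\Sigma\theta=\lambda w$ with $\lambda=1/48+q\|r\|_2^2/16=O(1)$, and $4\theta^TZ=r^TU+\eta\|r\|_2^2$. The first-order condition for $\gamma^*$ and the feasibility of $\tilde\gamma$ give, respectively,

$$|\lambda w^T\gamma^*|\le\mathbb E|\theta^TZ|=O(N^2),\qquad|Y\theta^TZ-\lambda w^T\tilde\gamma|\le L\|r\|_1=o(N^3).$$

With probability $q>\epsilon$ we have $\eta\ne0$ and $|Y|=1$. Then $|Y\theta^TZ|$ has order $N^3$, and so does $|w^T(\gamma^*-\tilde\gamma)|$. Since $w\perp1_p$ and $\|w\|_2=\sqrt N$, the error is at least a constant multiple of $N^{5/2}$ for every $m$. For large $N$, both the error and its square exceed $B$. $\square$
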